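# Minimal penalties with several unknown constants: what can be calibrated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope heuristics reads one unknown constant of a penalty from a phase transition. We ask which families of penalties can be calibrated when many constants are unknown, and whether phase transitions lose anything compared with other methods. We answer both questions for Gaussian regression with an unknown noise covariance of bounded spectrum. For every collection of linear models of polynomial size, one modulus governs the smallest possible regret, and a minimal-penalty algorithm attains it. The number of constants is irrelevant: two can be too many, while more than $n$ can be harmless. We also prove an oracle inequality for covariance estimation. It shows that one constant can be identified from a good model of any dimension below $n$, whereas two constants can require a dimension below $n/2$. It yields first-order optimal model selection under long-range dependence with an unknown memory parameter.

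## 1. Introduction

In least-squares regression with white noise, the selected dimension collapses when the constant in front of the penalty crosses the noise variance. Doubling the critical constant gives a first-order optimal procedure. This is the slope heuristics of Birgé and Massart (2007), surveyed by Arlot (2019a).

Penalties often contain more than one unknown constant. Following Lebarbier (2002), these are fitted by regressing the empirical risks of large models on several penalty shapes. Arlot (2019a, Section 7.4) reports no guarantee for this method and describes no jump formulation of it. Dependent or heteroscedastic noise is a natural source of such penalties. With noise covariance $\Sigma$, the minimal penalty of a projection $\Pi_m$ is $\operatorname{tr}(\Sigma\Pi_m)$, and the usual algorithm needs this function to be known up to a factor (Arlot, 2019b, Section R.4.2).

A more basic question seems not to have been asked. *Which families of penalties can be calibrated at all? Is there a family that some method calibrates, but no phase transition does?*

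**Contributions.** Section 2 defines a jump formulation for any number of constants. Theorem 1 bounds its regret by a modulus that depends only on the models and on the candidate covariances. Theorem 2 bounds the regret of every selection rule from below by the same modulus, for the same models. Hence the second question has a negative answer in our framework (Corollary 1). Section 3 computes the modulus for heteroscedastic, locally dependent and stationary noise. Section 4 extends the oracle inequality for variance estimation of Arlot (2019a, Proposition 3) to general families of covariances, gives its converse, and applies it to long memory.

## 2. Minimal penalties with several constants

### 2.1. Framework

We observe
$$Y=F+\varepsilon\in\mathbb R^n,\qquad \varepsilon\sim\mathcal N(0,\Sigma),$$
where $F$ is arbitrary and $\Sigma$ is an unknown element of a known compact set $\mathcal S$ of covariance matrices. Penalties with $k$ constants correspond to sets of matrices $c_1\Sigma_1+\dots+c_k\Sigma_k$.

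Let $(S_m)_{m\in\mathcal M}$ be a collection of $M$ linear subspaces. Write $D_m$ for the dimension of $S_m$, $\Pi_m$ for the orthogonal projection onto it, and $Q_m=I-\Pi_m$. We do not divide risks by $n$:
$$\mathcal R_m=\mathbb E\|\Pi_mY-F\|^2=b_m+\operatorname{tr}(\Sigma\Pi_m),\qquad b_m=\|Q_mF\|^2 .$$
Let $m^\star$ minimize $\mathcal R_m$, and put $\mathcal R^\star=\mathcal R_{m^\star}$. The *regret* of a selection rule $\widehat m$ is $\mathcal R_{\widehat m}-\mathcal R^\star$.

For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ and positive and negative parts $A_+$ and $A_-$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

### 2.2. The overfitting phase

Each matrix $0\preceq W\preceq I$ defines a linear estimator $(I-W^{1/2})Y$, with empirical risk $Y^\top WY$. If the covariance were $C$, its minimal penalty would be $\operatorname{tr}(C(I-W))$, as computed by Arlot and Bach (2009) for white noise. The matrix $W=Q_m$ gives least squares on $S_m$, and $W=0$ gives the interpolating estimator $Y$. The penalized criterion of $W$ minus that of the interpolating estimator is
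$$G_C(W)=Y^\top WY-\operatorname{tr}(CW),\qquad\text{with}\qquad \mathbb E\,G_C(W)=F^\top WF+\operatorname{tr}\big((\Sigma-C)W\big).$$

This expectation suggests two regimes.

- If $C\preceq\Sigma$, it is nonnegative for every $W$, so the penalty selects the interpolating estimator.
- If $C$ exceeds $\Sigma$ in many directions that carry little signal, it is negative for some $W$.

The penalties that overfit should therefore form, roughly, a cone with apex $\Sigma$. With one constant this cone is a half-line, and its endpoint is the dimension jump. With several constants every boundary point produces a jump. The apex is recognized by the fact that *all* nearly unbiased estimators are tied there.

### 2.3. Data-driven penalty algorithm

With one constant, adding the model $\mathbb R^n$ to the collection makes the jump visible. To see the apex, we add a finite set $\mathcal W$ of matrices $0\preceq W\preceq I$, with $0\in\mathcal W$. Let
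$$\mathcal W_m=\{W\in\mathcal W: W\preceq Q_m\},\qquad \tau(W)=2\sqrt x\,\max_{C\in\mathcal S}\|C^{1/2}WC^{1/2}\|_2 .$$
The estimators in $\mathcal W_m$ are those that are unbiased on $S_m$, and $\tau$ is a tolerance for random fluctuations.

**Algorithm 1** (Minimal-penalty algorithm, several constants).

`Input:` $Y$, $\mathcal W$, $x\ge0$, and weights $\pi_m\in[0,\infty]$.

1. Compute the overfitting phase $\widehat{\mathcal P}=\{C\in\mathcal S: G_C(W)\ge-\tau(W)\text{ for all }W\in\mathcal W\}$.
2. Find its apex: let $(\widehat C,\widetilde m)$ minimize $g(C,m)+\pi_m$ over $\widehat{\mathcal P}\times\mathcal M$, where
$$g(C,m)=\max_{W\in\mathcal W_m}\{G_C(W)-\tau(W)\}.$$
3. Select $\widehat m\in\operatorname{argmin}_m\{\|Q_mY\|^2+2\operatorname{tr}(\widehat C\Pi_m)\}$.

`Output:` $\widehat C$ and $\widehat m$.

If $\widehat{\mathcal P}$ is empty, take any $\widehat C\in\mathcal S$. When $\mathcal S$ is a polytope, step 2 consists of $M$ linear programs.

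For white noise, take $x=0$, $\pi\equiv0$, models of dimension less than $n$, and $\mathcal W=\{0\}\cup\{Q_m\}$. Then $\widehat C$ is the location of the jump away from $\mathbb R^n$, provided this location belongs to $\mathcal S$. We recover the slope heuristics.

### 2.4. What can be proved mathematically

Theorems 1 and 2 assume that

**(HS)** $\mathcal S$ is a union of $J$ compact convex sets $\mathcal S_j$, and $I\preceq C\preceq\kappa I$ for all $C\in\mathcal S$.

For $r,t\ge0$, let $\mathcal D_t(r)$ be the set of sums $N+E$ of symmetric matrices with $\|N\|_1\le r$ and $\|E\|_2\le t$. The first term is a change of covariance that a signal of energy $r$ can imitate. The second is too small to be detected reliably. Define the *calibration modulus*
$$\omega_t(r)=\max\Big\{\operatorname{tr}\big(\Delta(\Pi_m-\Pi_{m'})\big):\ \Delta\in(\mathcal S-\mathcal S)\cap\mathcal D_t(r),\ D_m\le r,\ D_{m'}\le r\Big\},$$
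with the value $0$ if no model has dimension at most $r$.

**Theorem 1.** *Assume (HS). Let $x\ge1$, $t=6\kappa\sqrt x$ and $\pi_m=2\kappa D_m$. There is a set $\mathcal W$, depending only on the models, $\mathcal S$ and $x$, with the following property. For all $F\in\mathbb R^n$ and $\Sigma\in\mathcal S$, with probability at least $1-16J^2M^3\log_2(2\kappa n)\,e^{-x}$, Algorithm 1 satisfies*
$$\mathcal R_{\widehat m}-\mathcal R^\star\le2\,\omega_t(r)+6\sqrt{\kappa xr},\qquad\text{where } r=560\kappa^2(\mathcal R^\star+x).$$

**Theorem 2.** *Assume (HS). Let $t\ge0$, $z=t^2+\log(16M)$ and $r\ge\max\{z,\min_mD_m\}$. For every selection rule $\widehat m$, there are $\Sigma\in\mathcal S$ and $F\in\mathbb R^n$ with $\mathcal R^\star\le13\kappa^3r$ such that*
$$\mathbb P\Big(\mathcal R_{\widehat m}-\mathcal R^\star\ge\tfrac12\,\omega_t(r)-19\kappa^3\sqrt{zr}\Big)\ge\tfrac18\,e^{-\kappa^2t^2/2}.$$

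**What the theorems prove about Algorithm 1.** Consider a sequence of problems satisfying (HS), with $\kappa$ fixed and $\log(JM)=O(\log n)$. Let $r_n/\log n\to\infty$. We say that *calibration is possible at level $r_n$* if, for all $K,\gamma>0$, some rule has regret $o(r_n)$ with probability at least $1-n^{-\gamma}$, uniformly over the pairs $(F,\Sigma)$ with $\mathcal R^\star\le Kr_n$. This is first-order optimality for oracle risks of order $r_n$.

**Corollary 1.** *Calibration is possible at level $r_n$ if and only if*
$$\omega_{K\sqrt{\log n}}(Kr_n)=o(r_n)\qquad\text{for every }K>0.$$
*Whenever it is possible, Algorithm 1 achieves it.*

*Proof.* If the condition holds, apply Theorem 1 with $x$ a large multiple of $\log n$. Conversely, apply Theorem 2 with $t=K\sqrt{\log n}$ and $r=Kr_n$ to a rule that is valid for some $\gamma>\kappa^2K^2/2$ and for oracle risks up to $13\kappa^3Kr_n$. In both cases the square-root term is $o(r_n)$. ∎

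**Comments on the assumptions.** The dimension of the sets $\mathcal S_j$ appears nowhere, and nothing is assumed about the signal. Terms of order $\sqrt{xr}$ already occur in oracle inequalities for a known covariance.

Nonlinear families are covered too. Suppose that $\mathcal S$ satisfies the spectral bounds and has a $1$-net of size $J$ in trace norm. Replace $\mathcal S$ by the corresponding unit balls, intersected with $\{I\preceq C\preceq\kappa I\}$. Then (HS) holds, and the new modulus is at most $\omega_t(r+2)+2$.

### 2.5. Bibliographical remarks

**Algorithms.** Solnon et al. (2012) estimate a multi-task covariance matrix by running the one-constant algorithm on several scalar problems. Caron et al. (2021) and Caron Parte et al. (2026) study penalty shapes under short- and long-range dependence, and calibrate them numerically by the dimension jump. Estimating variance components by quadratic forms is classical (Rao, 1971). Tachella et al. (2024) treat the coefficients of a linear covariance family as Lagrange multipliers for a denoiser, with guarantees at the population level. Seeking the largest noise covariance below a second-moment matrix is the principle of minimum-trace factor analysis; see Saunderson et al. (2012).

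**Theory.** Li (1987) and Andrews (1991) give sufficient conditions for the optimality of cross-validation with independent noise. It is well known that correlated noise can be mistaken for signal (Opsomer et al., 2001), and Theorem 2 quantifies this for a given collection of models. Moduli of continuity and tests between convex hypotheses are borrowed from the estimation of functionals (Donoho and Liu, 1991; Cai and Low, 2004; Juditsky and Nemirovski, 2020). Random signals that imitate noise are standard in lower bounds for variance estimation, as in Spokoiny (2002). We know of no earlier necessary and sufficient condition for calibrating a penalty over a family of covariances.

### 2.6. Proof of Theorem 1

Steps 1 and 2 hold for any $\mathcal W$ and any weights, and they do not use (HS). Put
$$s=\|\Sigma\|_{\rm op},\qquad \bar b_m=\big(\sqrt{b_m}+\sqrt{2sx}\big)^2,\qquad \widehat\Delta=\widehat C-\Sigma .$$

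**Step 1: concentration.** Let $\xi$ be standard Gaussian and $B\succeq0$. By Laurent and Massart (2000, Lemma 1), each of the two inequalities
$$-2\sqrt x\|B\|_2\le\xi^\top B\xi-\operatorname{tr}B\le2\sqrt x\|B\|_2+2x\|B\|_{\rm op}\tag{1}$$
fails with probability at most $e^{-x}$.

By Anderson's inequality, $Y^\top WY$ is stochastically larger than $\varepsilon^\top W\varepsilon$. If $W\preceq Q_m$, then $F^\top WF\le b_m$, and the Gaussian variable $F^\top W\varepsilon$ has variance at most $sb_m$. Hence, outside an event of probability at most $3\operatorname{card}(\mathcal W)e^{-x}$,
$$G_\Sigma(W)\ge-\tau(W)\quad(W\in\mathcal W),\qquad G_\Sigma(W)\le\bar b_m+\tau(W)\quad(m\in\mathcal M,\ W\in\mathcal W_m).\tag{2}$$

Next,
$$\|Q_mY\|^2+2\operatorname{tr}(\Sigma\Pi_m)-\|\varepsilon\|^2-\mathcal R_m=2\langle Q_mF,\varepsilon\rangle-\big(\|\Pi_m\varepsilon\|^2-\operatorname{tr}(\Sigma\Pi_m)\big).$$
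Outside an event of probability at most $4Me^{-x}$, the absolute value of the right-hand side is, for all $m$, at most
$$2\sqrt{2sxb_m}+2\sqrt{sx\operatorname{tr}(\Sigma\Pi_m)}+2sx\le4\sqrt{sx\mathcal R_m}+2sx .$$
The definition of $\widehat m$ then gives
$$\mathcal R_{\widehat m}\le\mathcal R^\star+2\operatorname{tr}\big(\widehat\Delta(\Pi_{m^\star}-\Pi_{\widehat m})\big)+8\sqrt{sx\mathcal R_{\widehat m}}+4sx.\tag{3}$$
From now on we work on the event where (2) and (3) hold.

**Step 2: location of the apex.** We have $\operatorname{tr}(\widehat\Delta W)=G_\Sigma(W)-G_{\widehat C}(W)$. By (2), $\Sigma\in\widehat{\mathcal P}$, so the phase is not empty. Since $\widehat C\in\widehat{\mathcal P}$,
$$\operatorname{tr}(\widehat\Delta W)\le\bar b_m+2\tau(W)\qquad(m\in\mathcal M,\ W\in\mathcal W_m).\tag{4}$$
Also $g(\Sigma,m)\le\bar b_m$ by (2), so that
$$g(\widehat C,\widetilde m)+\pi_{\widetilde m}\le U:=\min_m\{\bar b_m+\pi_m\}.$$
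Therefore
$$-\operatorname{tr}(\widehat\Delta W)\le U-\pi_{\widetilde m}+2\tau(W)\qquad(W\in\mathcal W_{\widetilde m}).\tag{5}$$

**Step 3: choice of $\mathcal W$.** Fix $j,j'\le J$, a level $\rho\in\{1,2,4,\dots\}$, and two models $m,m'$ of dimension at most $\rho$. The set
$$\mathcal Z=\big\{\Delta\in\mathcal S_j-\mathcal S_{j'}:\operatorname{tr}\big(\Delta(\Pi_m-\Pi_{m'})\big)\ge\omega_t(\rho)+1\big\}$$
is compact, convex and disjoint from $\mathcal D_t(\rho)$. The support function of $\mathcal D_t(\rho)$ is $H\mapsto\rho\|H\|_{\rm op}+t\|H\|_2$. If $\mathcal Z$ is not empty, strict separation thus provides a symmetric matrix $H$ with $\|H\|_{\rm op}=1$ and
$$\operatorname{tr}(\Delta H)>\rho+t\|H\|_2\qquad\text{for all }\Delta\in\mathcal Z.\tag{6}$$
When $\rho\ge\kappa n$, we have $\mathcal S-\mathcal S\subset\mathcal D_t(\rho)$, so $\mathcal Z$ is empty. Hence at most $J^2M^2\log_2(2\kappa n)$ matrices $H$ are needed.

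Let $\mathcal A$ consist of all the matrices $H_+$, $H_-$ and $\Pi_m$, and put
$$\mathcal W=\{0\}\cup\{Q_mAQ_m: A\in\mathcal A,\ m\in\mathcal M\}.$$
Then $\operatorname{card}(\mathcal W)\le4J^2M^3\log_2(2\kappa n)$, which gives the stated probability.

Let $A\in\mathcal A$. The matrix $A-Q_mAQ_m=\Pi_mA+Q_mA\Pi_m$ has trace norm at most $2D_m$. Moreover $\|\widehat\Delta\|_{\rm op}\le\kappa$ and $\tau(Q_mAQ_m)\le2\kappa\sqrt x\|A\|_2$. Apply (4) with the model that attains $U$, and (5) with $\widetilde m$. Since $\pi_m=2\kappa D_m$, we obtain
$$|\operatorname{tr}(\widehat\Delta A)|\le U+4\kappa\sqrt x\,\|A\|_2\qquad(A\in\mathcal A).\tag{7}$$
Taking $m=m^\star$ in the definition of $U$ shows that $U\le2\kappa\mathcal R^\star+4\kappa x$.

**Step 4: a rough risk bound.** Note that $D_m\le\mathcal R_m$ for all $m$. In (3), bound $\operatorname{tr}(\widehat\Delta\Pi_{m^\star})$ by $\kappa\mathcal R^\star$, and use (7) with $A=\Pi_{\widehat m}$. This gives
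$$\mathcal R_{\widehat m}\le7\kappa\mathcal R^\star+12\kappa x+16\kappa\sqrt{x\mathcal R_{\widehat m}} .$$
The last term is at most $\mathcal R_{\widehat m}/2+128\kappa^2x$. Hence $\mathcal R_{\widehat m}\le14\kappa\mathcal R^\star+280\kappa^2x\le r/2$.

**Step 5: the regret bound.** Let $\rho$ be the power of two in $[r/2,r)$. Then $D_{m^\star}$, $D_{\widehat m}$ and $2U$ are at most $\rho$. Applying (7) to $H_+$ and $H_-$, every matrix $H$ of Step 3 satisfies
$$\operatorname{tr}(\widehat\Delta H)\le2U+4\sqrt2\,\kappa\sqrt x\,\|H\|_2\le\rho+t\|H\|_2 .$$
Choose $j,j'$ with $\widehat C\in\mathcal S_j$ and $\Sigma\in\mathcal S_{j'}$. By (6), $\widehat\Delta$ is not in the set $\mathcal Z$ associated with $(j,j',\rho,m^\star,\widehat m)$. Thus
$$\operatorname{tr}\big(\widehat\Delta(\Pi_{m^\star}-\Pi_{\widehat m})\big)\le\omega_t(r)+1 .$$
Insert this in (3), and use $2+8\sqrt{\kappa xr/2}+4\kappa x\le6\sqrt{\kappa xr}$. ∎

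### 2.7. Proof of Theorem 2

Let $\Delta=\Sigma_1-\Sigma_0$ and the models $m_0,m_1$ attain the modulus, so that $\operatorname{tr}(\Delta(\Pi_{m_0}-\Pi_{m_1}))=\omega_t(r)$. We first hide $\Delta$ with random signals. We then add a common signal that prevents any third model from being a good compromise.

**Step 1: hiding the difference.** Let $(u_i)$ be an orthonormal eigenbasis of $\Sigma_0^{-1/2}\Delta\Sigma_0^{-1/2}$, with eigenvalues $\mu_i>-1$. For $a\in\mathbb R^n$, write
$$[a]=\sum_ia_i\,\Sigma_0^{1/2}u_iu_i^\top\Sigma_0^{1/2},$$
so that $[\mathbf 1]=\Sigma_0$ and $[\mu]=\Delta$.

Take a decomposition $\Delta=N+E$ as in the definition of $\mathcal D_t(r)$. Multiply it on both sides by $\Sigma_0^{-1/2}\preceq I$, and read the diagonal in the basis $(u_i)$. We get $\mu=\nu+e$ with $\sum_i|\nu_i|\le r$ and $\|e\|\le t$. We may assume that $\nu_i$ lies between $0$ and $\mu_i$, since projecting it onto that segment increases neither $|\nu_i|$ nor $|e_i|$.

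**Step 2: excluding compromises.** Define
$$A=\tfrac12\big(\Sigma_0+\Sigma_1-[\,|\nu|\,]\big)=\big[\mathbf 1+(\mu-|\nu|)/2\big].$$
Since $(\mu_i-|\nu_i|)/2\ge\min\{\mu_i,0\}>-1$, we have $0\preceq A\preceq\kappa I$. Let $P$ be the orthogonal projection onto $A^{1/2}(S_{m_0}+S_{m_1})$, which has rank at most $2r$. Put
$$\Gamma_0=[\nu_+]+A^{1/2}PA^{1/2},\qquad\Gamma_1=[\nu_-]+A^{1/2}PA^{1/2}.$$
Then $\operatorname{tr}\Gamma_i\le3\kappa r$ and $0\preceq\Gamma_i\preceq\Sigma_0+\Sigma_1\preceq2\kappa I$.

Under hypothesis $i\in\{0,1\}$, let the noise have covariance $\Sigma_i$, and draw $F\sim\mathcal N(0,\Gamma_i)$ independently. With $B_i=\Sigma_i-\Gamma_i$, the risk of model $m$ averaged over $F$ is
$$\overline{\mathcal R}{}^i_m=\operatorname{tr}\Gamma_i+\operatorname{tr}(B_i\Pi_m).$$
The matrix $B_0+B_1=2A^{1/2}(I-P)A^{1/2}$ is positive semidefinite and vanishes on $S_{m_0}+S_{m_1}$. Also $B_1-B_0=2\Delta-[e]$, with $\|[e]\|_2\le\kappa t$. Consequently, for every $m\in\mathcal M$,
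$$\begin{aligned}\sum_{i=0,1}\big(\overline{\mathcal R}{}^i_m-\overline{\mathcal R}{}^i_{m_i}\big)&=\operatorname{tr}\big((B_0+B_1)\Pi_m\big)+\tfrac12\operatorname{tr}\big((B_1-B_0)(\Pi_{m_0}-\Pi_{m_1})\big)\\&\ge\omega_t(r)-\kappa t\sqrt r=:2w.\end{aligned}\tag{8}$$

**Step 3: the two hypotheses are close.** Under hypothesis $i$, the law of $Y$ is $\mathbb P_i=\mathcal N(0,V_i)$, where $V_i=\Sigma_i+\Gamma_i\succeq I$ and $V_1-V_0=[e]$. The two Kullback–Leibler divergences add up to
$$\tfrac12\operatorname{tr}\big(V_0^{-1}[e]\,V_1^{-1}[e]\big)\le\kappa^2t^2/2 .$$
The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}$ for every event $\mathcal E$ (Tsybakov, 2009, Lemma 2.6). Take $\mathcal E=\{\overline{\mathcal R}{}^0_{\widehat m}-\overline{\mathcal R}{}^0_{m_0}\ge w\}$. By (8), there is an $i$ such that
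$$\mathbb P_i\big(\overline{\mathcal R}{}^i_{\widehat m}-\overline{\mathcal R}{}^i_{m_i}\ge w\big)\ge\tfrac14e^{-\kappa^2t^2/2}.\tag{9}$$

**Step 4: a deterministic signal.** Apply (1) to $\|Q_mF\|^2$ with $x=\kappa^2z$. Outside a set of signals of probability at most $2Me^{-\kappa^2z}\le\frac18e^{-\kappa^2t^2/2}$,
$$\max_m\big|\mathcal R_m-\overline{\mathcal R}{}^i_m\big|\le2\kappa^2\sqrt{6zr}+4\kappa^3z\le9\kappa^3\sqrt{zr}.\tag{10}$$
So there is an $F$ satisfying (10) for which the event in (9) has conditional probability at least $\frac18e^{-\kappa^2t^2/2}$. On that event, the regret is at least
$$w-18\kappa^3\sqrt{zr}\ge\tfrac12\omega_t(r)-19\kappa^3\sqrt{zr}.$$
Finally, $\overline{\mathcal R}{}^i_{m_i}\le4\kappa r$, so (10) gives $\mathcal R^\star\le13\kappa^3r$. ∎

## 3. Computing the modulus

In this section all families are restricted to $I\preceq C\preceq2I$, and $\{0\}$ is one of the models. Then $\omega_t(r)$ lies between the maximum of $|\operatorname{tr}(\Delta\Pi_m)|$, under the same constraints, and twice this maximum.

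### 3.1. Independent noise with arbitrary variances

For an integer $r$, let $\Lambda(r)$ be the largest sum of at most $r$ diagonal entries of a projection $\Pi_m$ with $D_m\le r$.

**Proposition 1.** *If $\mathcal S$ consists of all diagonal matrices, then for any collection of models,*
$$\Lambda(r)\le\omega_0(r)\le\omega_t(r)\le2\Lambda(r)+2t\sqrt r .$$
*In the setting of Corollary 1, calibration is possible at level $r_n$ if and only if*
$$\max_{D_m\le Kr_n}\ \sum_{i=1}^n(\Pi_m)_{ii}^2=o(r_n)\qquad\text{for every }K>0 .$$

The conditions of Li (1987) and Andrews (1991) for leave-one-out bound the largest leverage $(\Pi_m)_{ii}$. For bounded variances, Proposition 1 shows that a condition on the sum of squared leverages is enough, and that no method can dispense with it.

*Proof.* For the lower bound, let $\Delta$ be a diagonal projection of rank at most $r$. For the upper bound, split the diagonal of $\Delta$ as in Step 1 of Section 2.7. It equals $\nu+e$, with $|\nu_i|\le1$, $\sum_i|\nu_i|\le r$ and $\|e\|\le t$. These two parts contribute at most $\Lambda(r)$ and $t\sqrt r$ to $|\operatorname{tr}(\Delta\Pi_m)|$.

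Let $v=\max_{D_m\le r}\sum_i(\Pi_m)_{ii}^2$. Leverages lie in $[0,1]$ and sum to at most $r$, so $v\le\Lambda(r)$. The Cauchy–Schwarz inequality gives $\Lambda(r)\le\sqrt{rv}$. Now apply Corollary 1. ∎

### 3.2. Dependent noise

For an even function $f\in L^1(-\pi,\pi)$, let
$$T_n(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,e_\theta e_\theta^*\,d\theta,\qquad e_\theta=(e^{\mathrm ij\theta})_{1\le j\le n}.$$
When $f\ge0$, this is the covariance of a stationary noise with spectral density $f$.

Let $n$, $q$ and $r\le n$ be powers of two. Consider the model $\{0\}$ and the regular regressograms with $D=1,2,4,\dots,n$ bins, whose projections we denote by $\Pi^{(D)}$.

**Proposition 2.** *For each family below, $c\,rh\le\omega_0(r)\le\omega_t(r)\le c'rh+2t\sqrt r$. The positive constants $c,c',c''$ depend at most on $\alpha$.*

| | Candidate covariances | Number of constants | Relative regret $h$ |
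|---|---|---|---|
| (a) | $c_1I$ | $1$ | $r/n$ |
| (b) | $C_{ij}=0$ when $\lvert i-j\rvert\ge q$ | about $nq$ | $qr/n$, for $qr\le n$ |
| (c) | $T_n(f)$, with $1\le f\le2$ and $\lvert f(\theta)-f(\theta')\rvert\le\lvert\theta-\theta'\rvert^\alpha$, $0<\alpha<1$ | $n$ | $(r/n)^{\alpha/(\alpha+1)}$, for $r\le c''n$ |
| (d) | $c_1I+c_2\Pi^{(r)}$ | $2$ | $1$ |

Thus an arbitrary nonstationary dependence of range $q$ can be calibrated exactly when $qr=o(n)$. In contrast, the single random effect in (d) defeats every selection rule at level $r$.

*Proof.* For the upper bounds in (a) and (b), let $H$ be $\Pi_m$ with its entries outside the band set to zero. Then $\|H\|_{\rm op}\le2qr/n$ and $\|H\|_2\le\sqrt r$. Hence
$$|\operatorname{tr}(\Delta\Pi_m)|=|\operatorname{tr}(\Delta H)|\le2qr^2/n+t\sqrt r .$$
For the lower bounds, take $\Pi_m=\Pi^{(r)}$ and $\Delta=(qr/n)\Pi^{(n/q)}$. In case (a), use $q=1$ for both bounds. In case (d), take $\Delta=\Pi^{(r)}$; the upper bound follows from $\|\Delta\|_{\rm op}\le1$.

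For (c), write $\Delta=T_n(\delta)$. Let $v$ be the restriction of $e_\theta$ to $\ell$ consecutive coordinates, normalized to have norm one. Then $v^*\Delta v$ is a Fejér mean of $\delta$ at $\theta$. The Fejér kernel at $u$ is at most $\min\{\ell,\pi^2/(\ell u^2)\}$, so
$$|v^*\Delta v-\delta(\theta)|\le c_\alpha\ell^{-\alpha}.\tag{11}$$
Let $\theta$ maximize $|\delta|$, and let $p$ be the power of two in $[r/h,2r/h)$, so that $r\le p\le n$. Sum (11) over the $p$ orthonormal vectors supported by consecutive blocks of length $n/p$. For $\Delta\in\mathcal D_t(r)$, this gives
$$\|\delta\|_\infty\le c_\alpha(p/n)^\alpha+r/p+t/\sqrt p\le(2c_\alpha+1)h+t/\sqrt r .$$
The upper bound follows from $|\operatorname{tr}(\Delta\Pi_m)|\le r\|\delta\|_\infty$. It holds for any collection of models.

For the lower bound, take $\delta(\theta)=(h-|\theta|^\alpha)_+$. Then $\|\Delta\|_1=\operatorname{tr}\Delta\le nh^{1+1/\alpha}=r$. By (11) at $\theta=0$,
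$$\operatorname{tr}(\Delta\Pi^{(r)})\ge r\big(h-c_\alpha(r/n)^\alpha\big),$$
which is at least $rh/2$ when $r/n$ is small enough. ∎

## 4. Residual-covariance estimation

The slope heuristics estimates the variance as soon as one model, even of dimension proportional to $n$, has a small approximation error. We now determine what remains of this property with several constants. Assumption (HS) is not needed in this section.

### 4.1. An oracle inequality and its converse

Fix an integer $T$ with $\min_mD_m\le T<n$, and define
$$\mathcal B(T)=\min_{D_m\le T}b_m,\qquad d_T(\Delta)=\max\Big\{\sum_{i>T}\lambda_i(\Delta)_+\,,\ \sum_{i>T}\lambda_i(-\Delta)_+\Big\}.$$
Let $\mathcal G$ be an $\eta$-net of $\mathcal S$ in trace norm. Let $\mathcal W$ consist of the orthogonal projections onto the range of $\big(Q_m(C-C')Q_m\big)_+$, for $C,C'\in\mathcal G$ and $m\in\mathcal M$. Take $\pi_m=0$ if $D_m\le T$, and $\pi_m=\infty$ otherwise.

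**Theorem 3.** *(i) With probability at least $1-3M\operatorname{card}(\mathcal G)^2e^{-x}$, Algorithm 1 satisfies*
$$d_T(\widehat C-\Sigma)\le\Big(\sqrt{\mathcal B(T)}+\sqrt{2x\|\Sigma\|_{\rm op}}\Big)^2+4\sqrt x\max_{C\in\mathcal S}\|C\|_2+4\eta .$$

*(ii) For any $C_0,C_1\in\mathcal S$, there are two models $S_0,S_1$ of dimension $T$ and two Gaussian signals with $\mathbb E\operatorname{dist}(F_i,S_i)^2\le d_T(C_1-C_0)$, such that $Y$ has the same law under $(F_0,C_0)$ and under $(F_1,C_1)$.*

*(iii) Suppose that $u\mapsto C(u)$ is a continuous map from the unit circle to $\mathcal S$, and that $T\ge\lfloor n/2\rfloor$. Then $d_T\big(C(u)-C(-u)\big)=0$ for some $u$.*

Up to the remainder terms, (i) and (ii) show that the algorithm only confuses covariances that no method can separate for all collections.

For white noise, $d_T(cI)=|c|(n-T)$. The leading error term in (i) is then $\mathcal B(T)/(n-T)$, the bias of a residual-based estimator on a good model of dimension $T$, and any $T<n$ is allowed. With two free constants, (ii) and (iii) show that an exactly correct model of dimension $\lfloor n/2\rfloor$ can fail to identify them.

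*Proof.* (i) Choose $C,C'\in\mathcal G$ such that $\Delta'=C-C'$ is within $2\eta$ of $\widehat\Delta$ in trace norm. Let $D_m\le T$, and let $W\in\mathcal W_m$ be the projection associated with $(m,C,C')$. By Cauchy's interlacing theorem,
$$\sum_{i>T}\lambda_i(\widehat\Delta)_+\le\operatorname{tr}\big((Q_m\widehat\Delta Q_m)_+\big)\le\operatorname{tr}(\Delta'W)+2\eta\le\operatorname{tr}(\widehat\Delta W)+4\eta .$$
Apply (4) with the model that attains $\mathcal B(T)$, noting that $\tau(W)\le2\sqrt x\max_C\|C\|_2$. The same argument for $-\widehat\Delta$, with $m=\widetilde m$ and (5), bounds the other sum.

(ii) Let $\Delta=C_1-C_0$, $F_0\sim\mathcal N(0,\Delta_+)$ and $F_1\sim\mathcal N(0,\Delta_-)$. Then $C_0+\Delta_+=C_1+\Delta_-$. Let $S_0$ and $S_1$ be spanned by $T$ leading eigenvectors of $\Delta_+$ and $\Delta_-$ respectively.

(iii) Put $\Delta(u)=C(u)-C(-u)$. The function $\lambda_{T+1}(\Delta(u))+\lambda_{n-T}(\Delta(u))$ is continuous and odd, so it vanishes at some $u$. Since $T+1\ge n-T$, we have $\lambda_{T+1}(\Delta(u))\le0\le\lambda_{n-T}(\Delta(u))$ there. This means that $d_T(\Delta(u))=0$. ∎

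### 4.2. Long-range dependence

The threshold $n/2$ is attained for a standard family of time series, whatever its number of parameters. Fix $k\ge2$, and let $f_\beta=\exp\langle\beta,\phi\rangle$, where
$$\phi(\theta)=\big(-2\log|2\sin(\theta/2)|,\ 1,\ \cos\theta,\ \dots,\ \cos((k-2)\theta)\big)\in\mathbb R^k .$$
The coordinate $\beta_1$ is the memory parameter. Let $\mathcal S=\{T_n(f_\beta):\beta\in\Theta\}$, where $\Theta$ is a fixed compact convex set on which $0\le\beta_1\le\bar d<1/2$.

**Corollary 2.** *Let $T=\lfloor\rho n\rfloor$ with $0<\rho<1/2$. Assume that $\log M=O(\log n)$ and $\mathcal B(T)=o(n/\log n)$. For every $\gamma>0$, run Algorithm 1 as in Section 4.1, with a $1$-net of minimal size and with $x$ a large enough multiple of $\log n$. Then, with probability at least $1-n^{-\gamma}$,*
$$\sqrt{\mathcal R_{\widehat m}}\le(1+o(1))\sqrt{\mathcal R^\star}+O\Big(\sqrt{\|\Sigma\|_{\rm op}\log n}\Big).$$

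*Proof.* **Step 1: applying Theorem 3.** We have $f_\beta(\theta)\le c|\theta|^{-2\bar d}$, so $\operatorname{tr}C=O(n)$ on $\mathcal S$. Splitting the integral defining $T_n$ at $|\theta|=1/n$ gives $\|C\|_{\rm op}=O(n^{2\bar d})$. Hence $\|C\|_2=O(n^{1/2+\bar d})$.

Also $\|T_n(g)\|_1\le n\|g\|_{L^1}$, and $\beta\mapsto f_\beta$ is Lipschitz into $L^1$. So the net has polynomial size. With the required probability, (3) holds and Theorem 3(i) gives $d_T(\widehat\Delta)=o(n/\log n)$.

**Step 2: identification.** We claim that there is a $c_0>0$ such that, for large $n$ and all $\beta,\beta'\in\Theta$,
$$d_T\big(T_n(f_\beta-f_{\beta'})\big)\ge c_0\,n\,\|\beta-\beta'\| .\tag{12}$$
Otherwise $d_T(T_n(\delta_n))=o(n)$ along a subsequence, where
$$\delta_n=\frac{f_{\beta_n}-f_{\beta'_n}}{\|\beta_n-\beta'_n\|}=\langle u_n,\phi\rangle\int_0^1f_{\beta'_n+y(\beta_n-\beta'_n)}\,dy,\qquad\|u_n\|=1 .$$
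By compactness and dominated convergence, a further subsequence of $\delta_n$ converges in $L^1$. Its limit $\delta$ is $\langle u,\phi\rangle$ times a positive function, with $\|u\|=1$. The function $\langle u,\phi\rangle$ is even, analytic on $(0,\pi)$ and not identically zero. Hence $\delta\ne0$ almost everywhere.

Since $\rho<1/2$, after changing the sign of $\delta$ if necessary, there is an $a>0$ such that $\delta>a$ on a fraction of $(-\pi,\pi)$ larger than $\rho$. By Szegő's theorem for integrable symbols (Tyrtyshnikov and Zamarashkin, 1998), the empirical spectral distribution of $T_n(\delta)$ converges weakly to the law of $\delta(\theta)$ for a uniform $\theta$. Thus $\liminf d_T(T_n(\delta))/n>0$.

By Lidskii's inequality, $d_T$ is $1$-Lipschitz in trace norm. Since $\|T_n(\delta-\delta_n)\|_1=o(n)$, we reach a contradiction. This proves (12).

**Step 3: accuracy of the penalty.** Write $\widehat C=T_n(f_{\widehat\beta})$ and $\Sigma=T_n(f_\beta)$. Steps 1 and 2 give $\|\widehat\beta-\beta\|=o(1/\log n)$. Let $\theta_n=n^{-2/(1-2\bar d)}$. For $|\theta|\ge\theta_n$ we have $\|\phi(\theta)\|=O(\log n)$, so $f_{\widehat\beta}/f_\beta\to1$ uniformly there. Now
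$$\operatorname{tr}(\widehat\Delta\Pi_m)=\frac1{2\pi}\int_{-\pi}^{\pi}(f_{\widehat\beta}-f_\beta)(\theta)\,\|\Pi_me_\theta\|^2\,d\theta .$$
Since $\|\Pi_me_\theta\|^2\le n$, the range $|\theta|<\theta_n$ contributes $O(n\theta_n^{1-2\bar d})=o(1)$. Hence $|\operatorname{tr}(\widehat\Delta\Pi_m)|\le o(1)(\mathcal R_m+1)$, uniformly in $m$. Insert this in (3) and solve the resulting quadratic inequality in $\sqrt{\mathcal R_{\widehat m}}$, using that $\|\Sigma\|_{\rm op}$ is bounded away from zero. ∎

## 5. Conclusion and open problems

In the framework of Section 2, a penalty can be calibrated unless a signal of the size of the oracle risk can imitate a change of covariance that alters the comparison between small models. When no such change exists, the apex of the overfitting phase gives a first-order optimal penalty.

Three limitations remain. First, Theorems 1 and 2 assume known bounds on the spectrum, and they match only up to constants depending on $\kappa$. Second, the results are informative only when $\log M$ is small compared with the oracle risk. They therefore do not cover the two-constant penalties used for change-point detection. Third, the sets $\mathcal W$ have polynomial but large size, and we have not tested the algorithm numerically. It would be useful to know when the original models suffice to reveal the apex.

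## References

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics*, 47:359–377.

Arlot, S. (2019a). Minimal penalties and the slope heuristics: a survey. *Journal de la SFdS*. arXiv:1901.07277.

Arlot, S. (2019b). Rejoinder on: Minimal penalties and the slope heuristics: a survey. arXiv:1909.13499.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *Advances in Neural Information Processing Systems*, 22:46–54.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138:33–73.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32:552–576.

Caron, E., Dedecker, J., and Michel, B. (2021). Gaussian linear model selection in a dependent context. *Electron. J. Stat.*, 15. arXiv:2005.01058.

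Caron Parte, E., Dedecker, J., and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667.

Juditsky, A. and Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Lebarbier, É. (2002). *Quelques approches pour la détection de ruptures à horizon fini*. PhD thesis, Université Paris-Sud.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15:958–975.

Opsomer, J., Wang, Y., and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.*, 16:134–153.

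Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.*, 1:257–275.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33:1395–1416.

Solnon, M., Arlot, S., and Bach, F. (2012). Multi-task regression using minimal penalties. *J. Mach. Learn. Res.*, 13:2773–2812.

Spokoiny, V. (2002). Variance estimation for high-dimensional regression models. *J. Multivariate Anal.*, 82:111–133.

Tachella, J., Davies, M., and Jacques, L. (2024). UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1998). Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. *Linear Algebra Appl.*, 270:15–27.
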